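# Robust variable selection for high-dimensional finite mixture regression models: efficiency and exact signal thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang and Karunamuni (2018) proved an oracle property for a robust estimator in finite mixture regression (FMR) models. Their theorem concerns a fixed number of covariates and uncontaminated data, and their estimator is not efficient. We construct an estimator that has the oracle property with the efficient covariance matrix, allows the number $p$ of covariates to be nearly exponential in the sample size $n$, and tolerates outliers in both responses and covariates. In sufficiently sparse models, under any well-conditioned design and with $o(\sqrt{n\log p})$ outliers, it recovers the true model as soon as each nonzero coefficient exceeds $(1+\delta)\sqrt{2\log p}$ oracle standard errors. Neither this constant nor the order of the number of outliers can be improved. For heavier contamination and sign-symmetric designs we find the exact threshold for identifying the relevant covariates. It depends on whether the outliers are drawn independently or placed after the sample has been inspected.

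**Keywords** Finite mixture regression models · Variable selection · Oracle property · Contamination · Minimum-distance methods

## 1 Introduction

This paper is about choosing covariates and estimating their coefficients in a finite mixture regression (FMR) model when the covariates outnumber the observations and some observations are wrong. In an FMR model of order $J$, a real response $Y$ has, given $X=x\in\mathbb R^p$, the density

$$f_\theta(y|x)=\sum_{j=1}^J\alpha_j\,g(y,x^T\beta_j,\gamma_j).\tag{1}$$

Here $g$ is a positive density with respect to a $\sigma$-finite measure $\nu$, differentiable in its last two arguments. The vector $\theta$ collects the weights $\alpha_1,\dots,\alpha_{J-1}$, the regression vectors $\beta_j$ and the dispersions $\gamma_j$. It can be identified only up to a relabelling of the components.

For penalized likelihood estimators in (1), the oracle property of Fan and Li (2001) was obtained by Khalili and Chen (2007) for fixed $p$ and by Khalili and Lin (2013) for slowly growing $p$. Khalili et al. (2026) treat an overspecified order with fixed $p$. For $p>n$, Städler et al. (2010), Devijver (2015) and Liang et al. (2020) give oracle inequalities, and Zhang et al. (2020) give confidence intervals for two normal components. Zhang and Hao (2026) give local guarantees in low dimension for an EM algorithm that downweights large residuals.

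Our starting point is Theorem 3 of Tang and Karunamuni (2018). It states that a penalized minimum Hellinger distance estimator is sparse and asymptotically normal when $p$ is fixed and the model is exact. They leave the case $p>n$ open. Their criterion uses the marginal density of $Y$, which has two costs. The first is efficiency: in their Remark 5, the variance of a slope can exceed the information bound by an arbitrarily large factor. The second is that $\theta$ must be identifiable from the law of $Y$ alone. This fails for $X\sim N(0,\Sigma)$, where that law depends on $\beta_j$ only through $\beta_j^T\Sigma\beta_j$.

More is known for a single linear regression. Without contamination, Roy et al. (2022) find the sharp signal threshold for independent normal covariates and $O(\log p)$ nonzero coefficients; see also Ndaoud and Tsybakov (2020). Jin et al. (2014) obtain sharp results for sparse Gram matrices, and Gao and Aragam (2025) obtain optimal orders under dependence. With contamination, Chen et al. (2013) prove support recovery and Gao (2020) finds minimax estimation rates. In general models, the $\rho$-estimators of Baraud and Birgé (2018) have robust Hellinger risk bounds. We know of no published result that determines the selection threshold for a general FMR model, or its exact constant under contamination, even for $J=1$.

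We prove three things. First, there is an estimator with an efficient oracle property in high-dimensional contaminated FMR models, and it needs only conditional identifiability (Theorems 1 and 2). Second, in sufficiently sparse models its signal requirement has the best leading constant and the best order in the contamination level, for every admissible design (Theorem 3). Third, for sign-symmetric designs we find the exact threshold for selecting covariates, whatever the ratio of contamination to sampling error (Theorems 4 and 5).

Several ingredients are borrowed. The initial estimator is a conditional version of that of Yatracos (1985). Minimizing a variance under a bias constraint follows Donoho (1994) and Javanmard and Montanari (2014). Conditionally centred bounded influence functions go back to Künsch et al. (1989), and screening on a separate subsample to Wasserman and Roeder (2009). Section 3 uses the clipped tests of Huber (1965) and Rieder (1994), a symmetry argument in the spirit of Candès et al. (2018), and the filtering idea of Diakonikolas et al. (2019).

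Section 2 presents the estimator and its oracle property, Sect. 3 gives the exact thresholds under contamination, and Sect. 4 concludes. Conditions and proofs are in the Appendix.

## 2 Robust variable selection

The order $J$ is fixed and known, while $p$, the true parameter $\theta_0\in\Theta\subset\mathbb R^N$ and the unknown law $\eta$ of $X$ may depend on $n$. Let $K$ index the coordinates of $\theta$ that are always retained: weights, dispersions and any intercepts. Thus $p\le N\le J(p+3)$. The *support* of $\theta$ consists of $K$ and the indices of the nonzero regression coefficients. Let $S$ be the support of $\theta_0$, and let $s\le N$ be a known upper bound for $|S|$.

Write $P_\theta$ for the law of $(X,Y)$ and $P_0=P_{\theta_0}$. The symbols $E$ and $\|\cdot\|_q$ refer to $P_0$, and $\|\cdot\|$ is the Euclidean or operator norm. Let $\dot\ell_\theta=\nabla_\theta\log f_\theta$, let $I(\theta)$ be the Fisher information, and put $\dot\ell=\dot\ell_{\theta_0}$ and $I=I(\theta_0)$. For $k\in T\subset\{1,\dots,N\}$ set

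$$\sigma_{k,T}^2=(I_{TT}^{-1})_{kk},\qquad \sigma_k=\sigma_{k,S}.$$

Then $\sigma_k/\sqrt n$ is the standard error available to an oracle who knows $S$ and has clean data.

We consider two models for the observations $V_i=(X_i,Y_i)$, with a known bound $\varepsilon$. Total variation distance is denoted by TV.

- **(M1)** The $V_i$ are independent with laws $P_i$, and $n^{-1}\sum_i\mathrm{TV}(P_i,P_0)\le\varepsilon$.
- **(M2)** A random sample is drawn from $P_0$. An adversary inspects it and replaces at most $\varepsilon n$ observations.

This section uses (M1), which covers gross errors, fixed leverage points and misspecification. Put

$$\tau=\sqrt{2\log p/n},\qquad d=s\log(Nn),\qquad \zeta=\varepsilon+d/n .$$

For each possible support of size at most $s$, choose a maximal $1/n$-separated set of parameters having exactly that support. Let $\Theta_n$ be the union of these sets, and $\Theta_n(T)$ its members with support in $T$. For a subsample $F$ and $\mathcal G\subset\Theta_n$ define

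$$D_{F,\mathcal G}(\theta)=\max_H\Big|\frac1{|F|}\sum_{i\in F}\Big\{1_H(V_i)-\int1_H(X_i,y)f_\theta(y|X_i)\,d\nu(y)\Big\}\Big|,\tag{2}$$

where $H$ runs over the sets $\{f_{\theta'}>f_{\theta''}\}$ with $\theta',\theta''\in\mathcal G$.

The tuning parameters are a large number $L$ and a level $\omega\in[1/n,1/2]$. Split the sample into parts $F_0,F_1,F_3$ of size $\lceil n/L\rceil$ and a remainder $F_2$. The initial estimator $\tilde\theta$ minimizes $D_{F_0,\Theta_n}$ over $\Theta_n$. Set $r=L^2\sqrt\zeta$ and $b=L^6\zeta$.

Given a part $F$ of size $m$, an index set $T$ and $k\in T$, choose functions $\psi_i:\mathbb R\to[-L,L]$, $i\in F$, to minimize

$$v_k=\frac1m\sum_{i\in F}\mathrm{Var}_{\tilde\theta}\{\psi_i(Y)\mid X=X_i\}\tag{3}$$

subject to

$$\Big|\frac1m\sum_{i\in F}\int\psi_i(y)f_\theta(y|X_i)\,d\nu(y)-\theta_k\Big|\le b\quad\text{for all }\theta\in\Theta_n(T)\text{ with }\|\theta-\tilde\theta\|\le r.\tag{4}$$

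The responses in $F$ play no part in this choice. To ensure measurability, we enumerate the tuples of step functions with rational knots and values, and take the first feasible one within $1/n$ of the infimum. Any step without a feasible point returns zero. Define

$$Z_k=\frac1m\sum_{i\in F}\psi_i(Y_i),\qquad q_k(x)=3b+\sqrt{2(v_k+1/L)\,x/m}.$$

With $x_1=\log(sL/\omega)$ and $x_2=\log(N/\omega)$, the procedure is as follows.

*Step 1.* Use $F_1$ and $T=\{1,\dots,N\}$. Set $T_1=K\cup\{k:|Z_k|>q_k(x_1)\}$.

*Step 2.* Use $F_2$ and $T=T_1$. Set $T_2=K\cup\{k\in T_1:|Z_k|>q_k(x_2)\}$.

*Step 3.* Use $F_3$ and $T=\{1,\dots,N\}$. Set
$$\hat S=K\cup\{k\in T_2:|Z_k|>q_k(\log(|T_2|/\omega))\}\cup\{k:|Z_k|>q_k(x_2)\}.$$

*Step 4.* Let $\tilde\theta'$ minimize $D_{F_0,\Theta_n(\hat S)}$ over the members of $\Theta_n(\hat S)$ within distance $r$ of $\tilde\theta$. Solve (3)–(4) on $F_2$ with $T=\hat S$, replacing $\tilde\theta$ by $\tilde\theta'$ and $\zeta$ by $\zeta'=\varepsilon+s\log n/n$. Set $\hat\theta_k=Z_k$ for $k\in\hat S$ and $\hat\theta_k=0$ otherwise.

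The conclusions below hold after the components have been relabelled so as to match $\tilde\theta$ with $\theta_0$.

**Theorem 1** *Assume* (M1) *and conditions* (C1)–(C4) *of the Appendix. There are constants $L_0$ and $C_1$, depending only on $J$ and the constants in those conditions, such that the following holds whenever $L\ge L_0$ and $L^{10}\zeta\le1$.*

(1) *With probability at least $1-C_1\omega$, we have $\hat S\subset S$, and $\hat S$ contains every $k$ with $|\theta_{0k}|>L\sqrt{x_2/n}+6b$.*

(2) *If*
$$|\theta_{0k}|>(\sigma_k+C_1/L)\sqrt{2x_2/n}+L\sqrt{x_1/n}+6b\quad\text{for all }k\in S\setminus K,\tag{5}$$
*then $\hat S=S$ with probability at least $1-C_1\omega$.*

Letting $L$ grow gives the oracle property.

**Theorem 2** *Assume* (M1), (C1)–(C4) *and $\zeta\to0$. Take $\omega=1/L$, and let $L\to\infty$ with $L^{10}\zeta\le1$.*

(1) *Sparsity: $P(\hat\theta_k=0\text{ for all }k\notin S)\to1$.*

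(2) *Selection consistency: suppose that, for some $\delta>0$ and $M_n\to\infty$,*
$$|\theta_{0k}|\ge(1+\delta)\sigma_k\tau+M_n\Big(\sqrt{\frac{\log 2s}n}+\varepsilon+\frac dn\Big)\quad\text{for all }k\in S\setminus K,\tag{6}$$
*and that $L^7\le M_n$. Then $P(\hat S=S)\to1$.*

(3) *Asymptotic normality and efficiency: suppose in addition that $\varepsilon+s\log n/n=o(n^{-1/2})$, and that $L$ grows so slowly that $L^6\zeta'\sqrt n\to0$. Then, for any nonrandom sets $A\subset S$ of fixed size,*
$$\sqrt n\,\{(I_{SS}^{-1})_{AA}\}^{-1/2}(\hat\theta_A-\theta_{0A})\to_d N(0,\mathrm{Id}).$$

The next theorem shows that the terms $\sigma_k\tau$ and $\varepsilon$ in (6) are needed for every design, even a known one. Write $\sigma_k(\theta)$ for the value of $\sigma_k$ when the true parameter is $\theta$.

**Theorem 3** *Assume* (C1)–(C5), *$p\to\infty$, $\tau+\varepsilon\to0$, $|S|\le p/2$ and $\min_{k\in S\setminus K}|\theta_{0k}|/(\tau+\varepsilon)\to\infty$. There is $c>0$ with the following property. For every $\delta\in(0,1)$ and every selection rule, there are parameters $\theta$ and laws $P$ such that, for large $n$:*

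(1) *$\|\theta-\theta_0\|=O(\tau+\varepsilon)$, and $\theta$ has one more nonzero coefficient than $\theta_0$;*

(2) *every nonzero coefficient of $\theta$ outside $K$ satisfies $|\theta_k|\ge(1-\delta)\sigma_k(\theta)\tau+c\varepsilon$;*

(3) *$\mathrm{TV}(P,P_\theta)\le\varepsilon$, and on a random sample from $P$ the rule returns the support of $\theta$, up to relabelling, with probability tending to zero.*

*Remark 1* When $p$ and $\theta_0$ are fixed and $\varepsilon=0$, we may take $s=N$, $M_n=\log n$ and $A=S$. Theorem 2 then gives both conclusions of Theorem 3 of Tang and Karunamuni (2018), without a bias term and with the efficient covariance $I_{SS}^{-1}$. Our regularity conditions are not formally implied by theirs. By Proposition 1 in the Appendix, they hold for normal components under both designs in their simulations.

*Remark 2* Suppose that $p\to\infty$, $\log s=o(\log p)$ and $\varepsilon+d/n=o(\tau)$. For bounded $s$ this permits any $\log p=o(n)$. By Theorems 2 and 3, the threshold for $\min_{k\in S\setminus K}\sqrt n|\theta_{0k}|/\sigma_k$ is then exactly $\sqrt{2\log p}$. Correlation between relevant and irrelevant covariates does not enter it. By Theorem 3, this threshold fails once the number of outliers has order $\sqrt{n\log p}$. For fixed $L$, the contamination term in (5) is a constant multiple of $\varepsilon$, which matches Theorem 3.

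*Remark 3* The requirement $\varepsilon=o(n^{-1/2})$ in Theorem 2(3) cannot be weakened, because parameters at distance $c\varepsilon$ can generate the same data. A term $\sqrt{\log s/n}$ is needed already in the normal means model (Butucea et al. 2018). The term $d/n$ is familiar from inference on a single coefficient (Cai and Guo 2017), but we do not claim that it is necessary in (6).

## 3 Robustness properties

We now determine exactly how much contamination the selection of a covariate can withstand. Call covariate $l$ *active* if $\beta_{0\cdot l}=(\beta_{01l},\dots,\beta_{0Jl})^T\neq0$. The aim in this section is to find the active covariates. We assume (C6): the law $\eta$ is unchanged when the sign of any one covariate is reversed. Independent symmetric covariates are an example, and $\eta$ remains unknown.

Let $\dot\ell_{\theta,l}\in\mathbb R^J$ be the block of the score belonging to covariate $l$. Put $\dot\ell_l=\dot\ell_{\theta_0,l}$ and $w_l=\beta_{0\cdot l}^T\dot\ell_l$. With $\phi(t)=\max\{-1,\min(t,1)\}$, define

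$$\Lambda(w;e)=\sup_{\lambda>0}\frac{E\{w\,\phi(\lambda w)\}}{\tau\|\phi(\lambda w)\|_2+e}.$$

The signal strengths for models (M1) and (M2) are, respectively,

$$\Lambda_1(w)=\min\Big\{\Lambda(w;2\varepsilon),\ \frac{E|w|}{4\varepsilon}\Big\},\qquad\Lambda_2(w)=\Lambda(w;4\varepsilon).\tag{7}$$

Both are homogeneous of degree one in $w$. We show that the threshold in each model is the value 1.

Put $\kappa=\tau+\varepsilon$ and suppose that

$$p\to\infty,\qquad\kappa\to0,\qquad d/n=o(\kappa),\qquad\log(s\log n)=o(\log p).\tag{8}$$

Choose $r_*$ with $\varepsilon+\sqrt{d/n}=o(r_*)$ and $r_*^2=o(\kappa)$. Fix a large integer $M$, and let $\mathcal A=\{a\in M^{-2}\mathbb Z^J:\|a\|\le2M\}$. Let $\theta^{(l)}$ be $\theta$ with the coefficients of covariate $l$ set to zero, and define

$$\psi_{\theta,l,a}=\phi(a^T\dot\ell_{\theta^{(l)},l}).$$

This function is odd in $x_l$. Each of the two rules below starts from a minimizer $\tilde\theta$ of (2) over $\mathcal G=\Theta_n$. It selects outright every $l$ with $\|\tilde\beta_{\cdot l}\|>r_*$, and tests the other covariates.

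*Rule 1.* Put $t=M^{-3}$ and $m_*=\lceil4s/t+\log^2\kappa\rceil$. Compute $\tilde\theta$ from the first $\lceil tn\rceil$ observations. Consider the sets
$$B=\Big\{(x,y):\frac1{m_*}\sum_{j=1}^{m_*}\psi_{\tilde\theta,l_j,a_j}(x,y)>t\Big\},\qquad l_j\text{ distinct},\ a_j\in\mathcal A.\tag{9}$$
Let $\mathcal B$ be a union of $M^3$ such sets that contains as many of those observations as possible. Let $U_{l,a}$ and $W_{l,a}$ be the averages of $\psi_{\tilde\theta,l,a}1_{\mathcal B^c}$ and of its square over the remaining observations. Select $l$ if
$$\max_a(U_{l,a}-\tau W_{l,a}^{1/2})>\kappa/M^2\quad\text{and}\quad\max_aU_{l,a}>2\varepsilon+\kappa/M^2 .$$

*Rule 2.* Compute $\tilde\theta$ from the whole sample. Let $U_{l,a}$ and $W_{l,a}$ be the sample averages of $\psi_{\tilde\theta,l,a}$ and of its square. Select $l$ if
$$\max_a(U_{l,a}-\tau W_{l,a}^{1/2})>2\varepsilon+\kappa/M^2 .$$

In the next two theorems, $i=1$ refers to (M1) with identically distributed observations, and $i=2$ refers to (M2).

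**Theorem 4** *Assume* (C1)–(C6) *and* (8). *Let $\delta\in(0,1)$ and $i\in\{1,2\}$, and let $M$ be a sufficiently large constant. With probability tending to one, uniformly over the contamination, Rule $i$ selects no inactive covariate and selects every active covariate with $\Lambda_i(w_l)\ge1+\delta$.*

**Theorem 5** *Assume* (C1)–(C6), *$p\to\infty$ and $\kappa\to0$, and let at least $p/2$ covariates be inactive. Let $\delta\in(0,1)$ and $i\in\{1,2\}$. For each inactive $l$ take any nonzero $\beta^l\in\mathbb R^J$ with $\Lambda_i((\beta^l)^T\dot\ell_l)\le1-\delta$. Obtain $\theta^l$ from $\theta_0$ by giving covariate $l$ the coefficients $\beta^l$. Then every rule fails to return the set of active covariates with probability at least $1/2-o(1)$, under some admissible contamination of $\theta_0$ or of one of the $\theta^l$.*

*Remark 4* In the setting of Proposition 1, the alternatives in Theorems 3 and 5 themselves satisfy (C1)–(C5). Evaluating $\Lambda_i$ at $\theta^l$ instead of $\theta_0$ changes it by a factor $1+o(1)$; see the comment after Lemma 5. The upper and lower bounds therefore concern the same class of models.

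*Remark 5* If $\varepsilon=o(\tau)$, both thresholds reduce to $nEw_l^2=2\log p$. If $\tau=o(\varepsilon)$, both reduce to $E|w_l|=4\varepsilon$. For one normal component with standard deviation $\gamma$ and independent standard normal covariates, these are $|\beta_l|=\gamma\tau$ and $|\beta_l|=2\pi\gamma\varepsilon$. If $\varepsilon$ and $\tau$ have the same order, $\Lambda_1/\Lambda_2$ stays above a constant greater than one. The reason is that an adversary who sees the sample can reinforce the irrelevant covariate that looks strongest by chance, which independent outliers cannot do.

## 4 Concluding remarks

An oracle property with full efficiency is attainable in high-dimensional FMR models under contamination, and in sufficiently sparse models it holds down to the smallest possible signal. The procedures are theoretical constructions. They search over supports, and we offer neither a polynomial-time algorithm nor a numerical study. They also require the order $J$, distinct components, and bounds on $|S|$ and on the contamination level.

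When $\varepsilon$ is at least of order $\tau$, we have the exact constant only for sign-symmetric designs and for selection of whole covariates. For general designs, and for deciding which components a covariate enters, our bounds in that range agree up to a constant factor.

## Appendix

The following conditions are imposed at each labelling $\pi\theta_0$ of $\theta_0$, with positive constants $c_0,C_0$ that do not depend on $n$. Write $h=\theta-\theta_0$ and $R_\theta=f_\theta/f_{\theta_0}-1-h^T\dot\ell$.

(C1) $\Theta$ is invariant under relabelling, lies in the ball of radius $C_0$ about the origin, and contains the ball of radius $c_0$ about $\theta_0$.

(C2) $E(\dot\ell\mid X)=0$, and $\|R_\theta\|_1\le C_0\|h\|^2$ for $\theta\in\Theta$.

(C3) $c_0\|u\|\le\|u^T\dot\ell\|_2\le\|u^T\dot\ell\|_4\le C_0\|u\|$ for $u\in\mathbb R^N$.

(C4) $\mathrm{TV}(P_\theta,P_0)\ge c_0\min_\pi\|\theta-\pi\theta_0\|$ for all $\theta\in\Theta$ with support of size at most $s$.

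(C5) For $\|h\|\le c_0$ we have $\|R_\theta\|_2\le C_0\|h\|^2$, $\|u^T(\dot\ell_\theta-\dot\ell)\|_2\le C_0\|u\|\|h\|$ and $\|I(\theta)-I\|\le C_0\|h\|$.

(C6) $\eta$ is invariant under reversing the sign of any single covariate.

Below, $c$ and $C$ denote positive constants depending only on $J,c_0,C_0$. Hölder's inequality and (C3) give $\|u^T\dot\ell\|_1\ge c\|u\|$. Together with (C2), this yields

$$c\|h\|-C\|h\|^2\le\mathrm{TV}(P_\theta,P_0)\le C\|h\|.\tag{10}$$

In particular, distinct labellings of $\theta_0$ are at least $c$ apart.

We use Bernstein's inequality in the following form. Suppose that $m$ independent variables lie within $B$ of their means and have average variance at most $v$. Then their average is within $\sqrt{2vx/m}+Bx/m$ of its mean with probability at least $1-2e^{-x}$.

**Proposition 1** *Let $g(\cdot,z,\gamma)$ be the $N(z,\gamma^2)$ density. For a constant $\bar C$, let*
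$$\Theta=\{\theta:\alpha_j\ge1/\bar C,\ \|\beta_j\|\le\bar C,\ 1/\bar C\le\gamma_j\le\bar C\text{ for }j\le J\}.$$
*Suppose that $\theta_0$ is at least $1/\bar C$ from the boundary, and that $\|\beta_{0j}-\beta_{0j'}\|+|\gamma_{0j}-\gamma_{0j'}|\ge1/\bar C$ for $j\ne j'$. Suppose also that, for all unit vectors $u$ and all $t>0$,*
$$E\exp\{(u^TX/\bar C)^2\}\le2,\qquad P_0(|u^TX|\le t)\le\bar Ct^{1/\bar C},$$
*where $X$ includes the constant if there is an intercept. Then* (C1)–(C5) *hold with constants depending only on $J$ and $\bar C$.*

*Proof* Condition (C1) is clear. Let $u_{(j)}$ be the $\beta_j$-block of $u\in\mathbb R^N$. Put $|u|_x=\|u\|+\sum_j|x^Tu_{(j)}|$, $e_j=y-x^T\beta_j$ and $g_j=g(y,x^T\beta_j,\gamma_j)$. On $\Theta$, the directional derivatives satisfy

$$|\partial_u(\alpha_jg_j)|\le C|u|_x(1+e_j^2)\alpha_jg_j,\qquad|\partial_u\partial_h(\alpha_jg_j)|\le C|u|_x|h|_x(1+e_j^4)\alpha_jg_j .$$

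Hence $|\partial_uf_\theta|/f_\theta\le C|u|_x(1+\sum e_j^2)$ and $|\partial_u\partial_hf_\theta|/f_\theta\le C|u|_x|h|_x(1+\sum e_j^4)$. Under every $P_{\theta'}$ with $\theta'\in\Theta$, the variables $e_j$ and $|u|_X/\|u\|$ have bounded moments of each order. Differentiating along segments of the convex set $\Theta$ gives (C2), the upper bound in (C3) and the last two bounds in (C5).

For the first bound in (C5), use $f_{\theta_0}\ge\alpha_{0j}g_{0j}$. When $\|h\|\le c$, everywhere on the segment from $\theta_0$ to $\theta$ we have $\int(1+e_j^4)^2g_j^2/g_{0j}\,dy\le C\exp(C|h|_x^2)$. Taylor's formula then gives $ER_\theta^2\le CE\{|h|_X^4\exp(C|h|_X^2)\}\le C\|h\|^4$.

The remaining bounds rest on two facts.

(a) If $\|v_n\|$ stays away from zero, every weak limit of $X^Tv_n$ is almost surely nonzero. This follows from the small-ball bound.

(b) A sum of polynomials times distinct normal densities vanishes identically only if every polynomial vanishes. To see this, let $y\to\infty$ and consider the nonzero term with the largest variance and, among those, the largest mean.

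Suppose the lower bound in (C3) fails. Then $\|u^T\dot\ell\|_1\to0$ for some sequence of models and unit vectors $u$. Along a subsequence, the weight and dispersion parts of $\theta_0$ and $u$ converge, and $(X^T\beta_{0j},X^Tu_{(j)})_j$ converges in law to some $(Z_j,U_j)_j$. By (a), the pairs $(Z_j,\gamma_j)$ are almost surely distinct. By Fatou's lemma, almost surely

$$\sum_j(a_jg+\alpha_jU_j\partial_zg+\alpha_ja_j'\partial_\gamma g)(\cdot,Z_j,\gamma_j)\equiv0,$$

where $a_j$ and $a_j'$ are the limiting weight and dispersion directions. The three terms are $g$ times polynomials of degrees 0, 1 and 2. So (b) gives $a_j=U_j=a_j'=0$. By (a), this contradicts $\|u\|=1$.

By (10), condition (C4) now holds in a fixed neighbourhood of each $\pi\theta_0$. If it fails elsewhere, there is a sequence outside these neighbourhoods with $\mathrm{TV}(P_\theta,P_0)\to0$. Take weak limits of $(X^T\beta_{0j},X^T\beta_j)_j$ as before. The two limiting mixtures agree almost surely, so by (b) some permutation matches their weights, means and variances. One fixed permutation does so with positive probability. Then (a) forces $\theta-\pi\theta_0\to0$ for the corresponding $\pi$, a contradiction. □

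For each labelling of $\theta_0$, fix $\theta^*\in\Theta_n$ with the same support and $\|\theta^*-\theta_0\|\le1/n$.

**Lemma 1** *Assume* (M1) *or* (M2). *Let $\mathcal G\subset\Theta_n$ be nonrandom, with $\theta^*\in\mathcal G$ and $\log|\mathcal G|\le C\bar d$ for some $\bar d\ge1$. With probability at least $1-e^{-\bar d}$, every $\theta\in\mathcal G$ with $D_{F,\mathcal G}(\theta)\le D_{F,\mathcal G}(\theta^*)$ satisfies*
$$\min_\pi\|\theta-\pi\theta_0\|\le C\{n\varepsilon/|F|+(\bar d/|F|)^{1/2}\}.$$

*Proof* The summands in (2) lie in $[-1,1]$ and have mean $P_0(H)-P_\theta(H)$ under $P_0$. Contamination changes their average mean under (M1), or their average under (M2), by at most $2n\varepsilon/|F|$. By Hoeffding's inequality, with the stated probability all $|\mathcal G|^3$ averages are within $\rho=2n\varepsilon/|F|+C(\bar d/|F|)^{1/2}$ of $P_0(H)-P_\theta(H)$.

Then $D_{F,\mathcal G}(\theta^*)\le\rho+C/n$, so $|P_0(H)-P_\theta(H)|\le2\rho+C/n$ for every $H$. Taking $H=\{f_\theta>f_{\theta^*}\}$ gives $\mathrm{TV}(P_\theta,P_{\theta^*})\le2\rho+C/n$. Now apply (10) and (C4). □

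A volume bound gives $\log|\Theta_n|\le Cd$ and $\log|\Theta_n(S)|\le Cs\log n$. In the setting of Theorem 1, therefore, with probability at least $1-e^{-d}$,

$$\|\tilde\theta-\theta_0\|\le CL\sqrt\zeta\le r/3\tag{11}$$

for a labelling of $\theta_0$ determined by $F_0$. In proving Theorems 1 and 2 we condition on $F_0$ and use that labelling. Let $u_{k,T}$ be the $k$th column of $I_{TT}^{-1}$, padded with zeros. By (C3), $\|u_{k,T}\|\le C$ and $c\le\sigma_{k,T}\le C$.

**Lemma 2** *Let $u=u_{k,T}$ and $L\ge L_0$. There is a function $\psi(x,y)$ with $|\psi|\le L/2$ and $\int\psi(x,y)f_{\theta_0}(y|x)\,d\nu(y)=0$ for all $x$, such that*
$$E(\psi\dot\ell)=Iu,\qquad\|\psi-u^T\dot\ell\|_2\le C/L,\qquad\|\psi-u^T\dot\ell\|_1\le C/L^2 .$$
*Consequently $E\psi^2\le\sigma_{k,T}^2+C/L^2$.*

*Proof* Put $u_0=u$. Given $u_j$, clip $z_j=u_j^T\dot\ell$ at $\pm cL\|u_j\|$, and subtract the conditional mean given $x$ to obtain $\bar z_j$. Set $u_{j+1}=I^{-1}E\{(z_j-\bar z_j)\dot\ell\}$.

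Clipping changes $z_j$ by at most $|z_j|^{q+1}/(cL\|u_j\|)^q$ for $q=1,2$. Hence (C3) gives
$$\|z_j-\bar z_j\|_2\le C\|u_j\|/L,\qquad\|z_j-\bar z_j\|_{4/3}\le C\|u_j\|/L^2 .$$
By Hölder's inequality, $\|u_{j+1}\|\le C\|u_j\|/L^2\le\|u_j\|/2$.

Put $\psi=\sum_{j\ge0}\bar z_j$. Then $|\psi|\le4cL\|u\|\le L/2$ for small $c$, and $E(\psi\dot\ell)=\sum_jI(u_j-u_{j+1})=Iu$. The norm bounds follow because $\sum_{j\ge1}\|\bar z_j\|_2\le C/L^2$. The last claim holds because $\psi-u^T\dot\ell$ is orthogonal to $u^T\dot\ell$ and $u^TIu=\sigma_{k,T}^2$. □

**Lemma 3** *In the setting of Theorem 1, let $F$ be one of $F_1,F_2,F_3$. Condition on the observations outside $F$. Suppose that they determine $T$, that $T\supset S$, and that* (11) *holds. There is an event determined by $X_F=(X_i)_{i\in F}$, of probability at least $1-e^{-d}$, on which, for all $k\in T$ and $0<x\le2d$,*
$$v_k\le\sigma_{k,T}^2+1/L,\qquad P\{|Z_k-\theta_{0k}|>q_k(x)\mid X_F\}\le2e^{-x}.$$

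*Proof* Write $\mathrm{av}$ for the average over $F$, and $\varepsilon_i=\mathrm{TV}(P_i,P_0)$. Both $\mathrm{av}\,\varepsilon_i$ and $d/m$ are at most $L\zeta$.

We first exhibit a feasible point. Take $\psi$ from Lemma 2 and put $G_\theta(x)=\int\psi(x,y)f_\theta(y|x)\,d\nu(y)$. For $\theta$ in (4), the vector $h$ vanishes outside $T$ and $\|h\|\le2r$. Therefore
$$EG_\theta=h^TIu_{k,T}+E(\psi R_\theta)=h_k+O(Lr^2).$$
Since $\int|f_\theta-f_{\theta_0}|\,d\nu\le2$, its square is at most $2E\{(h^T\dot\ell)^2\mid X\}+4E(|R_\theta|\mid X)$. Hence $EG_\theta^2\le CL^2r^2$.

Passing from $P_0$ to $P_i$ changes the first two moments of $G_\theta$ by at most $L\varepsilon_i$ and $L^2\varepsilon_i$. Bernstein's inequality, with a union bound over the $e^{Cd}$ pairs $(\theta,k)$, gives
$$|\mathrm{av}\,G_\theta(X_i)-h_k|\le CL(r^2+L\zeta)\le b/2 .$$
Thus $\psi_i=\theta_{0k}+\psi(X_i,\cdot)$ satisfies (4) with room to spare, and so do step functions close enough to it. By Hoeffding's inequality, (10) and (11), for all $k\in T$,
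$$\mathrm{av}\,\mathrm{Var}_{\tilde\theta}(\psi\mid X_i)\le E\psi^2+CL^3\sqrt\zeta\le\sigma_{k,T}^2+C/L^2.\tag{12}$$
This proves the bound on $v_k$.

Next let $\Delta_i(\theta)$ be the total variation distance between the actual conditional law of $Y_i$ given $X_i$ and $f_\theta(\cdot|X_i)$. The covariate marginal of $P_i$ is within $\varepsilon_i$ of $\eta$. So the mean of $\Delta_i(\theta)$ is at most $2\varepsilon_i+\mathrm{TV}(P_\theta,P_0)$. Bernstein's inequality gives
$$\mathrm{av}\,\Delta_i(\theta)\le C(L\zeta+\|\theta-\theta_0\|),\qquad\theta\in\{\theta_0,\theta^*,\tilde\theta\}.\tag{13}$$
With suitable constants, the last three displays hold together with probability at least $1-e^{-d}$.

Given $X_F$, the chosen $\psi_i$ are fixed and the $Y_i$ are independent. Constraint (4) at $\theta^*$, together with (13), shows that the conditional bias of $Z_k$ is at most $b+CL^2\zeta+1/n\le2b$. The variance of a function bounded by $L$ changes by at most $5L^2\Delta$ between laws at distance $\Delta$. So the average conditional variance of the $\psi_i(Y_i)$ is at most $v_k+CL^3\sqrt\zeta\le v_k+1/L$. Since $2Lx/m\le b$, Bernstein's inequality completes the proof. □

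*Proof of Theorem 1* Note that $x_1,x_2\le2d$ and $e^{-d}\le\omega$. In Steps 1 and 3, Lemma 3 gives
$$2q_k(x)\le6b+L\sqrt{x/n}.\tag{14}$$

For part (1), condition on $F_0,F_1,F_2$ and apply Lemma 3 to Step 3. Outside an event of probability $C\omega$, all errors $|Z_k-\theta_{0k}|$ are at most $q_k(x_2)$, and those with $k\in T_2$ are at most $q_k(\log(|T_2|/\omega))$. Together with (14), this proves part (1).

For part (2), consider Step 1, conditionally on $X_{F_1}$ in the event of Lemma 3. By (5) and (14), $S\subset T_1$ with probability at least $1-2\omega$. Each $l\notin S$ belongs to $T_1$ with probability at most $2\omega/(sL)$. Since $\|Iu_{k,S}\|\le C$, the variable
$$\Xi=\sum_{k\in S}\ \sum_{l\in T_1\setminus S}(Iu_{k,S})_l^2$$
has mean at most $C\omega/L$. Hence $\Xi\le C/L$ with probability at least $1-\omega$.

Put $T'=T_1\setminus S$ and $z=(Iu_{k,S})_{T'}$. Block inversion gives, for every $k\in S$,
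$$\sigma_{k,T_1}^2=\sigma_k^2+z^T(I_{T_1T_1}^{-1})_{T'T'}\,z\le\sigma_k^2+C\Xi\le\sigma_k^2+C/L.\tag{15}$$
Thus screening restores the oracle variance, however large $T_1$ may be.

Now apply Lemma 3 to Step 2, where $m\ge n(1-4/L)$. Outside an event of probability $C\omega$, all errors are at most $q_k(x_2)$, and those with $k\in S$ are at most $q_k(x_1)$. By (15) and (5), $|\theta_{0k}|>q_k(x_2)+q_k(x_1)$ for $k\in S\setminus K$. Hence $T_2=S$.

Then $\log(|T_2|/\omega)\le x_1$. By Lemma 3, (5) and (14), Step 3 retains all of $S$ with probability at least $1-C\omega$. Part (1) gives $\hat S=S$. □

*Proof of Theorem 2* Parts (1) and (2) follow from Theorem 1. Indeed, $\sqrt{2x_2/n}\le\tau+\sqrt{2\log(4JL)/n}$, so (6) implies (5) for large $L$.

For part (3), it suffices to study Step 4 with $S$ in place of $\hat S$. Then $\tilde\theta'$ depends only on $F_0$. Apply Lemma 1 with $\bar d=s\log n$ to $\Theta_n(S)$, for each of the $J!$ labellings. With probability tending to one, $\tilde\theta'$ is within $CL\sqrt{\zeta'}$ of a labelling of $\theta_0$. That labelling is $\theta_0$ itself, since $\|\tilde\theta'-\theta_0\|\le2r\to0$. The proof of Lemma 3 therefore applies with $s\log n$, $\zeta'$, $\tilde\theta'$ and $b'=L^6\zeta'=o(n^{-1/2})$.

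Fix $k\in S$ and put $u=u_{k,S}$. Let $\psi$ be given by Lemma 2, and let $\psi_i$ be the functions chosen in Step 4. We show that $\psi_i-\psi$ has negligible variance.

Put $t=\sqrt{\zeta'}$, and take $\theta^+\in\Theta_n(S)$ within $1/n$ of $\theta_0+tu$. Subtracting the constraints (4) at $\theta^+$ and $\theta^*$ gives
$$\mathrm{av}\int\psi_i(y)(f_{\theta^+}-f_{\theta^*})(y|X_i)\,d\nu(y)=t\sigma_k^2+O(b').$$
The function $\Gamma(x)=\int|f_{\theta^+}-f_{\theta^*}-t\psi f_{\theta_0}|\,d\nu$ is at most 3. By (C2) and Lemma 2, $E\Gamma\le C(t^2+t/L^2)$. Hence $\mathrm{av}\,\Gamma(X_i)=O_p(Lt^2+t/L^2)$, and
$$\mathrm{av}\,\mathrm{Cov}_{\theta_0}(\psi_i,\psi\mid X_i)=\sigma_k^2+O_p(b'/t+L^2t+1/L)=\sigma_k^2+o_p(1).$$
Here we used $t\ge n^{-1/2}$.

By Lemma 3, (12) and (13), the average conditional variances of $\psi_i$ and of $\psi$ under $\theta_0$ are both at most $\sigma_k^2+o_p(1)$. Therefore $\mathrm{av}\,\mathrm{Var}_{\theta_0}(\psi_i-\psi\mid X_i)=o_p(1)$. By (13), the same holds under the actual conditional laws. Also, the conditional mean of $Z_k-\theta_{0k}-\mathrm{av}\,\psi(V_i)$ is $O(b')$. Chebyshev's inequality now gives
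$$\hat\theta_k-\theta_{0k}=\mathrm{av}\,\psi(V_i)+o_p(n^{-1/2}).$$

Couple each $V_i$, independently, with $V_i^0\sim P_0$ so that they differ with probability $\varepsilon_i$. Replacing $V_i$ by $V_i^0$ changes the average by $O_p(L^2\varepsilon)$. Replacing $\psi$ by $u^T\dot\ell$ then changes it by $O_p(L^{-1}n^{-1/2})$. Thus
$$\hat\theta_k-\theta_{0k}=\mathrm{av}\,u_{k,S}^T\dot\ell(V_i^0)+o_p(n^{-1/2}).$$
Relabelling permutes the coefficients and dispersions and acts affinely on the weights, so it preserves these expansions. Since $|F_2|/n\to1$, Lyapunov's theorem and (C3) finish the proof. □

**Lemma 4** *Let $p\to\infty$ and $\delta\in(0,1)$. Suppose that $\xi\ge-1$, $E\xi=0$, $\|\xi\|_2\le(1-\delta)\tau$, and $E(\xi^21_{|\xi|>t})=o(\tau^2)$ for each $t>0$. Then, for large $n$, the likelihood ratio $\mathcal L=\prod_{i\le n}\{1+\xi(V_i)\}$ satisfies $E\mathcal L^{1+\delta}\le p^{\delta-\delta^2}$. Events of probability $O(1/p)$ under $P_0^n$ have probability $o(1)$ under $\{(1+\xi)P_0\}^n$.*

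*Proof* For $z\ge-1$, the function $(1+z)^{1+\delta}-1-(1+\delta)z$ lies between 0 and $z^2$. It is asymptotic to $\delta(1+\delta)z^2/2$ at zero. Hence
$$\log E\mathcal L^{1+\delta}\le\{\delta(1+\delta)(1-\delta)^2+o(1)\}\log p,$$
which proves the first claim. By Hölder's inequality, the probability in the second claim is $O(p^{-\delta^2/(1+\delta)})$. □

By (C3) and (C5), Lemma 4 applies to $\xi=f_\theta/f_{\theta_0}-1$, for a suitable $\delta$, whenever $\tau\to0$ and $\limsup h^TIh/\tau^2<1$. Indeed $\|R_\theta\|_2=O(\tau^2)$ and $\|h^T\dot\ell\|_4=O(\tau)$.

*Proof of Theorem 3* For $l\notin S$, let $\mathcal E_l$ be the event that the rule returns a relabelling of $S\cup\{l\}$. There are at least $p/2$ such events, and each outcome lies in at most $J!$ of them. Choose $l$ with $P_0^n(\mathcal E_l)\le2J!/p$.

Put $\sigma=\sigma_{l,S\cup\{l\}}$ and $a=u_{l,S\cup\{l\}}/\sigma$, so that $a^TIa=1$ and $a_l=\sigma$. Let $\theta'=\theta_0+(1-\delta/2)\tau a$ and $P=P_{\theta'}$. By Lemma 4, $P^n(\mathcal E_l)\to0$.

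If $\varepsilon\le\tau^{3/2}$, take $\theta=\theta'$. Otherwise take $\theta=\theta'+c_1\varepsilon a$ with a small constant $c_1$. In the second case (C2) gives $\mathrm{TV}(P,P_\theta)\le Cc_1\varepsilon+C(\tau+\varepsilon)^2\le\varepsilon$.

By (C5), $\sigma_l(\theta)=\sigma+o(1)$, and all $\sigma_k(\theta)$ are bounded. In both cases $\theta_l\ge(1-\delta)\sigma_l(\theta)\tau+c\varepsilon$. The other nonzero coefficients remain of larger order than $\tau+\varepsilon$. □

For the results of Sect. 3, put $\psi^0_{l,a}=\phi(a^T\dot\ell_l)$.

**Lemma 5** *Let $M$ be large in terms of $\delta$, and let $e\in\{2\varepsilon,4\varepsilon\}$. If $\Lambda(w_l;e)\ge1+\delta$, then some $a\in\mathcal A$ satisfies*
$$E(w_l\psi_{l,a}^0)\ge\tau\|\psi^0_{l,a}\|_2+e+2\kappa/M^2 .$$
*If also $E|w_l|\ge4(1+\delta)\varepsilon$, then some $a\in\mathcal A$ satisfies $E(w_l\psi^0_{l,a})\ge4\varepsilon+2\kappa/M^2$.*

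*Proof* Write $\beta=\beta_{0\cdot l}$ and $z=w_l/\|\beta\|$, so that $c\le\|z\|_1\le\|z\|_4\le C$. Then $\Lambda(w_l;e)/\|\beta\|$ is the supremum over $\lambda>0$ of
$$E\{z\phi(\lambda z)\}\big/\{\tau\|\phi(\lambda z)\|_2+e\}.$$

For $\lambda>M$, the numerator is at most $E|z|\le E\{z\phi(Mz)\}+1/M$, and the denominator is nondecreasing in $\lambda$. For $\lambda<1/M$, divide both by $\lambda$. The numerator is then at most $Ez^2\le ME\{z\phi(z/M)\}+C/M^2$, and the denominator is nonincreasing in $\lambda$. So restricting $\lambda$ to $[1/M,M]$ loses at most a factor $1-C/M$.

On this range, both $E\{z\phi(\lambda z)\}$ and $\|\phi(\lambda z)\|_2$ are at least $c/M$. Rounding $\lambda\beta/\|\beta\|$ to $\mathcal A$ changes each by at most $C/M^2$. Hence some $a\in\mathcal A$ has
$$E(w_l\psi^0_{l,a})\ge(1+\delta/2)(\tau\|\psi^0_{l,a}\|_2+e),\qquad\tau\|\psi^0_{l,a}\|_2+e\ge c\kappa/M .$$
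This proves the first claim.

For the second claim, the Cauchy–Schwarz inequality gives $\|w_l\|_2\ge\tau$, so $E|w_l|\ge c\kappa$. The grid point nearest to $M\beta/\|\beta\|$ has $E(w_l\psi^0_{l,a})\ge(1-C/M)E|w_l|$, which suffices. □

The restriction to $[1/M,M]$ also justifies Remark 4. On that range, the two moments change by $o(1)$ uniformly when $\theta_0$ is replaced by $\theta^l$. This follows from (C5), (10) and the fourth-moment bounds.

*Proof of Theorem 4* Here $M$ is fixed and may enter the $O$ and $o$ terms. All bounds are taken simultaneously over the labellings, and hold with probability tending to one.

By Lemma 1, $\|\tilde\theta-\theta_0\|\le r_*$. So no inactive covariate is selected outright, and every covariate with $\|\beta_{0\cdot l}\|>2r_*$ is. It remains to treat those with $\|\beta_{0\cdot l}\|\le2r_*$.

For such $l$ and $\|\theta-\theta_0\|\le r_*$, we have $\|\theta^{(l)}-\theta_0\|\le3r_*$. By (C6) and oddness, $\psi_{\theta,l,a}$ has mean zero under $P_{\theta_0^{(l)}}$. The density of that law relative to $P_0$ is $1-w_l+R_{\theta_0^{(l)}}$. Thus (C5) and (C2) give
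$$\|\psi_{\theta,l,a}-\psi^0_{l,a}\|_2=O(r_*),\qquad E\psi_{\theta,l,a}=E(w_l\psi^0_{l,a})+o(\kappa).\tag{16}$$

*Rule 2.* Let $\mathbb P_n$ be the empirical law of the clean sample. Bernstein's inequality, with a union bound over the above $\theta\in\Theta_n$, $l$ and $a$, gives
$$(\mathbb P_n-P_0)(\psi_{\theta,l,a}-\psi^0_{l,a})=O(r_*\sqrt{d/n}+d/n)=o(\kappa).$$
Applied with $x=\log p+\sqrt{\log p}$, it gives $|(\mathbb P_n-P_0)\psi^0_{l,a}|\le\tau\|\psi^0_{l,a}\|_2+o(\tau)$ for all $l$ and $a$. For the at most $s=p^{o(1)}$ active covariates, this deviation is $o(\tau)$.

Replacement changes $U_{l,a}$ by at most $2\varepsilon$. Hoeffding's inequality and (16) give $W_{l,a}^{1/2}=\|\psi^0_{l,a}\|_2+o(1)$ uniformly. So $U_{l,a}-\tau W_{l,a}^{1/2}\le2\varepsilon+o(\kappa)$ for inactive $l$, and these covariates are not selected. For active $l$,
$$U_{l,a}\ge E(w_l\psi^0_{l,a})-2\varepsilon-o(\kappa).\tag{17}$$
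Lemma 5 with $e=4\varepsilon$ completes this case.

*Rule 1.* Let $P$ be the law of the observations. Consider an average $\bar\psi$ as in (9), formed with any $\theta\in\Theta_n$. All but at most $2s\le tm_*/2$ of its covariates are inactive in both $\theta$ and $\theta_0$. Under $P_0$, the signs of these covariates are independent and uniform given their absolute values, the other covariates and $Y$. Hoeffding's inequality gives
$$P_0(|\bar\psi|>t)\le2e^{-m_*t^2/8}=o(\kappa).\tag{18}$$

So every possible set $\mathcal B$ or $B\setminus\mathcal B$ has $P_0$-mass $o(\kappa)$, and $P$-mass at most $\varepsilon+o(\kappa)$. The logarithm of the number of these sets is $O(d+m_*\log p)=o(n\kappa)$. By Bernstein's inequality, their frequencies in the first subsample are uniformly within $o(\kappa)$ of their $P$-masses.

In particular, the chosen $\mathcal B$ has frequency at most $2\kappa$. For one of its $1/t$ members, the points covered by that member alone have frequency at most $2t\kappa$. Exchanging this member for any set $B$ cannot increase the frequency of the union. Hence
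$$P(B\setminus\mathcal B)\le3t\kappa\quad\text{for every }B\text{ in (9)}.\tag{19}$$

Condition on the first subsample, and let $\mu_{l,a}=\int_{\mathcal B^c}\psi_{\tilde\theta,l,a}\,dP$. Then
$$|\mu_{l,a}-E\psi_{\tilde\theta,l,a}|\le2\varepsilon+o(\kappa).\tag{20}$$
Call an inactive $l$ *exceptional* if $\mu_{l,a}>6t\kappa$ for some $a$. We claim that fewer than $m_*$ covariates are exceptional.

Otherwise, form $\bar\psi$ and $B$ from $m_*$ exceptional pairs $(l,a)$ with distinct $l$. Write $P-P_0=Q^+-Q^-$, where $Q^+\le P$ and $Q^-\le P_0$ have mass at most $\varepsilon$. Since $E\bar\psi=0$, (18) and (19) give
$$\int_{\mathcal B^c}\bar\psi\,dP\le P_0(\mathcal B)+\{t\varepsilon+P(B\setminus\mathcal B)\}+\{t\varepsilon+P_0(\bar\psi<-t)\}\le5t\kappa+o(\kappa).$$
This contradicts the choice of the pairs and proves the claim.

Bernstein's and Hoeffding's inequalities on the second subsample give, for all $l$ and $a$,
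$$U_{l,a}-\tau W_{l,a}^{1/2}\le\mu_{l,a}+2t\tau+o(\tau).$$
So inactive covariates that are not exceptional fail the first test, once $M>8$.

The exceptional and active covariates number at most $m_*+s=p^{o(1)}$, so for them $U_{l,a}=\mu_{l,a}+o(\tau)$. By (20), the exceptional ones fail the second test. For the active ones, (16) and (20) give (17), and again $W_{l,a}^{1/2}=\|\psi^0_{l,a}\|_2+o(1)$. By the two parts of Lemma 5, with $e=2\varepsilon$, those with $\Lambda_1(w_l)\ge1+\delta$ pass both tests. □

*Proof of Theorem 5* Put $w^l=(\beta^l)^T\dot\ell_l$. Suppose first that $i=1$ and $E|w^l|\le4(1-\delta)\varepsilon$ for some $l$. Then $\|\beta^l\|\le C\varepsilon$, and (C2) gives $\mathrm{TV}(P_{\theta^l},P_0)\le2\varepsilon$. The midpoint of these two laws is admissible for both parameters, so one of the two error probabilities is at least $1/2$.

We may now assume that $\Lambda(w^l;e)\le1-\delta$ for all inactive $l$, where $e=2\varepsilon$ if $i=1$ and $e=4\varepsilon$ if $i=2$. Let $c_l\in[0,\infty]$ be the smallest level with $E(|w^l|-c_l)_+\le(1-\delta)e$. Let $\xi_l$ be $w^l$ clipped at $\pm c_l$. If $0<c_l<\infty$, then
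$$\|\xi_l\|_2^2+c_l(1-\delta)e=E(w^l\xi_l)\le(1-\delta)(\tau\|\xi_l\|_2+c_le).$$
If $c_l=\infty$, then $e=0$, and letting $\lambda\to0$ in the definition of $\Lambda$ bounds $\|w^l\|_2$. In all cases,
$$\|\xi_l\|_2\le(1-\delta)\tau,\qquad\|w^l-\xi_l\|_1\le(1-\delta)e,\qquad\|\beta^l\|\le C\kappa.$$

The events that the rule returns the active set of $\theta^l$ are disjoint. So one of them, say that with index $l_0$, has $P_0^n$-probability at most $2/p$.

Suppose $\varepsilon\le\tau^{3/2}$. Then $\|w^l-\xi_l\|_2\le\|w^l-\xi_l\|_1^{1/3}\|w^l\|_4^{2/3}=o(\tau)$. By Lemma 4 and the comment after it, the rule fails at $\theta^{l_0}$ with probability tending to one, even on clean data.

Suppose now that $\varepsilon>\tau^{3/2}$, so that $\kappa^2=o(\varepsilon)$ and $n\varepsilon\to\infty$. Clip $\xi_l$ once more at $\pm\sqrt\kappa$, which changes it by $O(\kappa^{5/2})$ in $L_1$. It is odd in $x_l$, so $Q_l=(1+\xi_l)P_0$ is a probability law to which Lemma 4 applies. By (C2),
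$$\mathrm{TV}(Q_l,P_{\theta^l})\le(1-\delta/2)\,e/2.\tag{21}$$
For $i=1$, the law $Q_{l_0}$ is an admissible contamination of $P_{\theta^{l_0}}$, and Lemma 4 finishes the proof.

For $i=2$, let $\mathcal L_l=dQ_l^n/dP_0^n$. Under $P_0^n$, condition on everything except the signs of the inactive covariates. By (C6), the $\mathcal L_l$ are then independent with mean one. We use the inequality of von Bahr and Esseen (1965): for independent centred variables $z_l$ and $1\le q\le2$, $E|\sum z_l|^q\le2\sum E|z_l|^q$. With Lemma 4, it shows that the average $\bar{\mathcal L}$ of the $\mathcal L_l$ satisfies
$$E|\bar{\mathcal L}-1|^{1+\delta}\le Cp^{-\delta^2}\to0 .$$
Hence the uniform mixture of the $Q_l^n$ is within $o(1)$ of $P_0^n$ in total variation.

Draw an inactive $l$ uniformly at random. By (21), samples from $P_{\theta^l}$ and $Q_l$ can be coupled to differ in at most $2\lfloor n\varepsilon\rfloor$ positions with probability tending to one. The second sample can in turn be coupled to equal a sample from $P_0$ with probability tending to one.

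When both couplings succeed, form a hybrid data set that agrees with the $P_{\theta^l}$-sample in half of the differing positions and with the $P_0$-sample in the rest. It is within $\lfloor n\varepsilon\rfloor$ replacements of each. The adversary under either parameter generates the coupling conditionally on its own sample. It presents the hybrid if the couplings succeed, and leaves the sample unchanged otherwise.

The rule cannot be right for both parameters on the hybrid. So its error probability at $\theta_0$, plus its average error probability at the $\theta^l$, is at least $1-o(1)$. □
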